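# A sharp herder density for travelling patterns in the nonreciprocal field theory of shepherding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lama, di Bernardo and Klapp derived field equations for herders that decide which targets to chase, and found that a spatially constant decision coupling can set both populations in motion. We ask how many herders this takes. We consider their one-dimensional periodic equations with volume exclusion, a constant nonzero decision coupling and a constant nonnegative attraction. We prove that a travelling pattern exists on some ring if and only if $k\bar H>\frac12-\frac\pi8$, where $\bar H$ is the mean herder density and $k$ measures how strongly herders repel targets. This threshold does not depend on the number of targets, the decision coupling or the attraction. It lies more than nine times below the threshold of linear instability. Above it, every sufficiently long ring, of length $L$, carries a pattern in which a thin wall of herders gathers almost all targets into a vanishing fraction of the ring and drives them at speed $\sim(\log L)/L$. In contrast, the target density of steady states under the containment rule becomes uniform in the mean as $L\to\infty$ at fixed mean densities. The stability of the travelling patterns is left open.

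## I. Introduction

In a shepherding problem, one population of agents (the herders) must steer a second population (the targets) that cannot be actuated directly. A basic design question is how large the first population has to be. For containment in a fixed region, agent-based studies have found scaling laws for the necessary number of herders [2]. Continuum leader–follower models give a minimal leader mass for sustaining a prescribed stationary profile, when the leaders' velocity field can be designed freely [3]. Both lines of work are reviewed in [4].

Lama, di Bernardo and Klapp [1] derived a continuum model in which the herders follow their own local decisions. On a ring of length $L$, and in units where the bare diffusivity is one, the target and herder densities obey

$$
\partial_tT=\partial_x\big[(1+aT)\,\partial_xT+kT\,\partial_xH\big],\tag{1}
$$

$$
\partial_tH=\partial_x\big[(1+aH)\,\partial_xH-v_1HT-v_2H\,\partial_xT\big].\tag{2}
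$$

Here $T$, $H$ and $k$ are the $\rho^{\rm T}$, $\rho^{\rm H}$ and $\tilde k^{\rm T}$ of [1]. The constant $a>0$ describes volume exclusion, $k>0$ the repulsion of targets by herders, and $v_2$ the attraction of herders to targets. The term $v_1HT$ is the signature of goal-directed decisions. The spatial means $\bar T$ and $\bar H$ are conserved.

The simulations in [1] show containment when $v_1$ changes sign at the goal. For constant $v_1$ and strong repulsion they show travelling patterns, which [1] relates to a linear instability of the homogeneous state.

Travelling states are common in nonreciprocal systems, including pursuit–evasion models [5] and nonreciprocal Cahn–Hilliard mixtures [6–8]. For nonreciprocal aggregation–diffusion equations, the onset of oscillations has recently been studied by weakly nonlinear analysis [9] and by rigorous local bifurcation theory [10]. These models do not contain the decision term, and an analysis near onset cannot tell how far below the instability large waves survive.

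Here we determine exactly which pairs of mean densities admit a travelling pattern of Eqs. (1)–(2), for constant $v_1\neq0$ and $v_2\ge0$, when the ring length is free. Linear theory asks for a herder density that grows with the density of the flock. We find that a fixed and much smaller density suffices for every flock, and that no pattern of any amplitude or wavelength exists at or below it. To our knowledge, neither the existence of such patterns nor a necessary condition for them had been proved.

## II. Results

### A. A critical herder density for travelling patterns

By a *travelling pattern* we mean a smooth, positive, nonconstant solution of Eqs. (1)–(2) that is an $L$-periodic function of $x+ct$ for some $c\in\mathbb R$. We set

$$
h_c=\frac12-\frac\pi8=0.1073\ldots
$$

**Theorem 1.** *Let $a,k>0$, $v_1\ne0$ and $v_2\ge0$ be constants, and let $\bar T,\bar H>0$.*

*(i) If $k\bar H\le h_c$, no ring carries a travelling pattern with means $\bar T,\bar H$.*

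*(ii) If $k\bar H>h_c$, every sufficiently long ring carries one.*

*Every travelling pattern moves in the direction opposite to the sign of $v_1$.*

After rescaling space and time, $|v_1|$ and $L$ enter only through their product. Stronger decision-making therefore shortens the ring that is needed, but cannot compensate for a shortage of herders.

### B. Linear stability misses the threshold

**Proposition 2.** *Under the assumptions of Theorem 1, the homogeneous state is linearly stable on every ring if and only if $k\bar H\le1+a\bar T$.*

The ratio of the two thresholds exceeds nine and grows without bound with $\bar T$. Throughout the window

$$
h_c<k\bar H\le1+a\bar T,\tag{3}
$$

long rings support both a linearly stable homogeneous state and a travelling pattern.

The standard continuum parameters of [1] give $k\bar H\approx2.03$ and $1+a\bar T=2.25$, which lies in this window. To display travelling patterns, [1] increases the repulsion to $k\bar H\approx6.5$. Theorem 1 shows that, on long enough rings, they already exist at the standard parameters, and still exist with eighteen times fewer herders.

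### C. Any supercritical herder density can carry the whole flock

The patterns that we construct are not weak modulations, even when $k\bar H$ is barely above $h_c$.

**Theorem 3.** *Fix the parameters and means as in Theorem 1(ii), and let $L\to\infty$. The travelling patterns can be chosen so that:*

*(i) their speed is $(1+o(1))(\log L)/L$, and the mean velocity of the targets is $1-o(1)$ times that of the pattern;*

*(ii) all but a fraction $O(1/\log L)$ of the targets lie in an arc of length $O(L/\sqrt{\log L})$;*

*(iii) all but a fraction $o(1)$ of the herders lie in an arc of length $O(L/\log L)$ directly behind the targets.*

The shape of these patterns gives a heuristic explanation of the constant. Write $h=kH$, and let $M\approx\log L$ be the height of the herder wall. In suitable units the ring has length $M$, and the mass of the wall is $\int_0^My\,dh$, where $y$ is proportional to $HT$.

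Inside the wall, the balance of the two currents confines $(h,y)$ to the quarter ellipse

$$
y=\frac b2\Big(1-\sqrt{1-h^2/M^2}\Big),
$$

where $b$ is the scaled herder current. Hence $k\bar H\approx\frac b2(1-\frac\pi4)=b\,h_c$. The profile can close up around the ring only if $b>1$. The main work in the Methods is to show that the resulting bound is exact at every amplitude and for all parameters.

### D. Steady containment fades on long rings

A constant $v_1$ specifies a direction but no goal region. It is natural to compare it with the rule designed to gather the flock around $x=0$.

**Theorem 4.** *Fix $a,k,\bar T,\bar H>0$ and constants $v,V,\ell_0>0$. On the ring $[-L/2,L/2]$, let $v_1$ be bounded and odd, with $v_1\ge0$ on $(0,L/2)$ and $v_1\ge v$ there outside a set of measure at most $\ell_0$. Let $v_2$ be even, with $0\le v_2\le V$. For $L\ge2$, every positive Lipschitz steady state with means $\bar T,\bar H$ satisfies*

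$$
\frac1L\int|T-\bar T|\,dx\le\frac{C}{\log L},
$$

*where $C$ depends only on the fixed constants.*

These hypotheses cover the square-wave containment rule of [1]. They also cover the couplings derived there from the agent model, provided decision-making is switched on and $v_2\geq0$. The fraction of targets in any region then differs from that region's share of the ring by $O(1/\log L)$. This slow decay is compatible with the containment seen in simulations of moderate size.

## III. Discussion

For a constant decision rule, the existence of travelling patterns is governed by the single number $k\bar H$. The flock density, the decision coupling and the attraction affect how long the ring must be, but not whether such a ring exists.

Theorems 3 and 4 also reverse the expected roles of the two rules. On long rings, the rule with a goal leaves the targets almost uniform in its steady states. The rule without a goal has solutions that collect nearly all of them.

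These results have three limits. We have not proved that the patterns are stable, nor found which initial data lead to them. Theorem 1(i) excludes rigidly travelling solutions, but not more general time-dependent ones. Finally, the theorems concern Eqs. (1)–(2). The large patterns have high densities and steep edges, where the gradient expansion behind those equations is not controlled, so their relevance to the agent model remains to be tested.

The window (3) is a natural place for such tests. If the patterns are stable there, a single finite perturbation could switch the flock from rest to sustained transport.

## IV. Methods

### A. Reduction to a planar system

By reflection we may take $v_1>0$. For a travelling pattern, one integration of Eqs. (1)–(2) gives

$$
T(\log T+aT+kH)'=c(T-T_0),\qquad (1+aH)H'-v_2HT'=(c+v_1T)H-J.\tag{4}
$$

Here $J$ is a constant. Dividing the first integrated equation by $T$ and averaging shows that its integration constant has the stated form, with $T_0\le\bar T$ the harmonic mean of $T$. The function $H$ is nonconstant, since otherwise $T$ would be a nonconstant periodic solution of a scalar autonomous first-order equation.

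Multiply the second equation by $kH'/H$ and integrate. In the terms containing $T$, substitute $kH'=c(1-T_0/T)-(1/T+a)T'$. This gives

$$
v_1cL(\bar T-T_0)=\int\Big[k\Big(\frac1H+a\Big)H'^2+v_2\Big(\frac1T+a\Big)T'^2\Big]dx>0 .
$$

This identity is a version of the entropy balance known for pursuit–evasion systems [10, 11]. It shows that $c>0$, so the pattern moves to the left. By (4), the mean velocity of the targets is $-c(1-T_0/\bar T)$.

Introduce

$$
s=-c(x+ct),\qquad u=T/T_0,\qquad h=kH,
$$

$$
\varepsilon=\frac c{v_1T_0},\qquad K=\frac{a\varepsilon}k,\qquad w=\varepsilon v_2T_0,\qquad A=aT_0,\qquad b=\frac{kJ}{v_1T_0}.\tag{5}
$$

Put $\psi(u)=\log u+Au$ and $\mu=h+\psi(u)$. From here through Sec. IV D, dots denote $d/ds$, primes denote $d/du$, and "time" refers to $s$. Equations (4) are equivalent to

$$
\dot\mu=\frac1u-1,\qquad Q\,\dot u=N,\tag{6}
$$

where

$$
Q=(\varepsilon+Kh)\psi'+wh>0,\qquad N=(u+\varepsilon)h+(\varepsilon+Kh)\Big(\frac1u-1\Big)-b .
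$$

We write $N=n(u)\,(h-g(u))$, with

$$
n=u+\varepsilon+K\Big(\frac1u-1\Big),\qquad g=\frac{b-\varepsilon(1/u-1)}{n},\qquad ng'=\frac{\varepsilon+Kg}{u^2}-g .\tag{7}
$$

A travelling pattern is a closed orbit of (6) in the quadrant $u,h>0$, and $k\bar H$ is the time average of $h$.

**Shape of a closed orbit.** Since $\mu$ is periodic, the range $[u_-,u_+]$ of $u$ contains $1$ in its interior. Every value in this range is taken both at a point with $N\ge0$ and at a point with $N\le0$. At $u=1$ this gives $b>0$. For $1\le u\le u_+$ it then gives $n>0$. Hence $n>0$ on $(0,u_+]$.

The line $u=1$ consists of an equilibrium and two transversal segments, so the orbit crosses it exactly twice. At a critical point of $u$ we have $Q\ddot u=n(1/u-1)$. Thus $u$ has exactly one critical point on each side of this line.

The orbit therefore consists of an *upper arc* $h=h_+(u)>g(u)$, on which $u$ increases, and a *lower arc* $h=h_-(u)<g(u)$, on which $u$ decreases. They meet at $(u_\pm,g(u_\pm))$. In particular, $g>0$ on $[u_-,u_+]$.

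The minimum of $\mu$ is attained on $u=1$. Therefore

$$
h>\log(1/u)\quad\text{at all points of the orbit with }u\le1.\tag{8}
$$

Since $Q$ increases with $h$, we also have, for every $u_*\in[u_-,u_+]$,

$$
\int_{\{u\ge u_*\}}(h-g)\,ds=\int_{u_*}^{u_+}\frac{Q(u,h_+)-Q(u,h_-)}{n}\,du\ \ge0.\tag{9}
$$

### B. Constraints on the parameters of a closed orbit

**Lemma 5.** *If (6) has a closed orbit, then $b>1$, $\varepsilon<b$ and $K<6b$.*

*Proof.* We adapt Filippov's comparison of the two halves of a Liénard cycle [12]. For a smooth weight $\omega(u)>0$, let

$$
G(u,\mu)=\int_1^u\frac{Q\,(1-1/\tilde u)}{\omega}\,d\tilde u\ \ge0,
$$

where the integral is taken at fixed $\mu$. Call two points with $h>0$ and $u_-\le u_L<1<u_R\le u_+$ *matched* if they have the same $\mu$ and the same $G$. We claim:

$(*)$ *It is impossible that $N/\omega$ is strictly smaller at $u_R$ than at $u_L$ for all matched pairs.*

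Suppose that it is. Along the orbit, $dG/d\mu=f:=-N/\omega+\partial_\mu G$. We have $\partial_\mu G=\int(\partial_hQ/Q)\,dG$, and

$$
\frac{\partial_hQ}{Q}=\Big(h+\frac{\varepsilon\psi'}{K\psi'+w}\Big)^{-1}
$$

increases with $u$ at fixed $\mu$. Hence $f_R>f_L$ at matched points.

Let $G_L(\mu)$ and $G_R(\mu)$ be the values of $G$ on the parts $u<1$ and $u>1$ of the orbit. Both vanish at $\mu_{\min}$, where $f>0$, and at $\mu_{\max}$, where $f<0$. Near these points $\operatorname{sign}(u-1)\sqrt G$ is a smooth coordinate. The equations $d\mu/dG=1/f_{L,R}$ are therefore Lipschitz in $\mu$, and they satisfy $1/f_R<1/f_L$ for $G>0$.

By comparison, $G_R>G_L$ just above $\mu_{\min}$ and $G_R<G_L$ just below $\mu_{\max}$. But $G_R-G_L$ has positive derivative at each interior zero. This contradiction proves $(*)$.

*Proof that $b>1$.* Take $\omega=u$. At fixed $\mu$ we have $dG=Q\,d\Gamma$, where $\Gamma=\log u+1/u-1$, and $Q$ decreases with $u$. Matched points therefore satisfy $\Gamma(u_R)\ge\Gamma(u_L)$. Now

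$$
\frac Nu=\mu-1-\Gamma-Au+\frac{1-b}u+\frac{\varepsilon h}u+(\varepsilon+Kh)\frac{1-u}{u^2}.
$$

If $b\le1$, no term is larger at $u_R$ than at $u_L$, and the last is strictly smaller. This contradicts $(*)$.

*Proof that $\varepsilon<b$.* Take $\omega=n$, so that $N/\omega=\mu-F(u)$ with $F=g+\psi$. If $\varepsilon\ge b$, then $g(1)=b/(1+\varepsilon)<\min(1,\varepsilon)$. For $u>1$,

$$
g(u)\ge\frac b{u+\varepsilon}=g(1)-g(1)\frac{u-1}{u+\varepsilon}>g(1)-\log u .
$$

For $u<1$,

$$
n\,(g(u)-g(1))=(1-u)\Big(g(1)-\frac{\varepsilon+Kg(1)}u\Big)<0 .
$$

Thus $F(u_L)<F(1)<F(u_R)$, contradicting $(*)$.

*Proof that $K<6b$.* If $u_+^2\le K$, then (7) gives $F'>0$ on $[u_-,u_+]$, again contradicting $(*)$. Hence $\sqrt K<u_+$, and so $n(\sqrt K)=2\sqrt K+\varepsilon-K>0$. This yields $(\sqrt K-1)^2<1+\varepsilon<2b$, and therefore $K<(1+\sqrt2)^2b<6b$. ∎

### C. The lower bound: proof of Theorem 1(i)

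Since $\oint(1/u-1)\,ds=0$, we must show that

$$
I:=\oint\Big(h-\frac{h_c}u\Big)ds>0 .
$$

For $u<1$ put $r=u/(1-u)$, so that $ds=r\,d\mu$.

#### 1. Reduction to orbits of large amplitude

On the part of $(0,1)$ where $g>0$, the function

$$
ug=\frac{b-\varepsilon/r}{1+\varepsilon/u+K/(ur)}
$$

is increasing. For $1\le u\le u_+$, Lemma 5 gives $ug\ge b/(1+\varepsilon)>\frac12$. If $u_-g(u_-)\ge h_c$, then (9) yields $I\ge\oint(ug-h_c)\,ds/u>0$.

We may therefore assume that $u_-g(u_-)<h_c$. On $[\frac34,1]$, Lemma 5 gives

$$
ug\ge\frac{2/3}{1+4/3+8/3}=\frac2{15}>h_c .
$$

On $[\frac1{31},\frac34]$ we have $u\log(1/u)>0.11>h_c$. By (8), it follows that $u_-<\frac1{31}$.

Let $r_-$ be the value of $r$ at $u_-$. Since $N=0$ there, $\varepsilon+Kg(u_-)<br_-$. Altogether,

$$
r_-<\tfrac1{30},\qquad g(u_-)>3.4,\qquad r_-g(u_-)<\tfrac{31}{30}h_c,\qquad \frac\varepsilon b<r_-,\qquad\frac Kb<\tfrac1{102}.\tag{10}
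$$

#### 2. A comparison curve

Let $B=\min(b,\frac75)$, and put $\varepsilon_1=\varepsilon/b$ and $K_1=BK/b$. Define

$$
\varphi(r)=\frac{b-\varepsilon/r}{br+B(\varepsilon+K/r)}=\frac{r-\varepsilon_1}{r^2+B\varepsilon_1r+K_1}.
$$

This function increases from $0$ at $r=\varepsilon_1$ to its maximum $\varphi_0$ at

$$
r_0=\varepsilon_1+\sqrt{(1+B)\varepsilon_1^2+K_1}<\tfrac1{30}+\sqrt{\tfrac{2.4}{900}+\tfrac{1.4}{102}}<\tfrac16 .
$$

Let $u_0<\frac17$ be the corresponding value of $u$. Since $r-u=ru$,

$$
\frac g\varphi=B+(b-B+Bu)\,\frac rn,\qquad \frac rn=\frac1{1-u+\varepsilon/r+K/r^2}.
$$

The ratio $g/\varphi$ is thus increasing and at least $B$. Consequently

$$
g\ge\varphi,\qquad g'\ge B\,\frac{d\varphi}{du}>0\qquad(\varepsilon_1<r<r_0).\tag{11}
$$

On $[\varepsilon_1,r_0]$, put $\sigma=\varphi/\varphi_0$ and $y=r\varphi$, and let $p=B\varepsilon_1\varphi_0$. Then $y$ is the smaller root of

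$$
y^2-(1-p\sigma)y+\frac pB\sigma+K_1\varphi_0^2\sigma^2=0 .
$$

The discriminant has degree at most two in $\sigma$ and vanishes at $\sigma=1$. Matching its constant and linear coefficients gives

$$
y=\frac12\Big[1-p\sigma-\sqrt{1-\sigma^2-2p(1+2/B)\,\sigma(1-\sigma)}\Big].
$$

We use $\sqrt{X-Y}\le\sqrt X-Y/(2\sqrt X)$ with $X=1-\sigma^2$, together with $\int_0^1\sigma(1-\sigma)(1-\sigma^2)^{-1/2}d\sigma=1-\frac\pi4$. This gives

$$
\int_0^1y\,d\sigma\ \ge\ h_c+\frac p2\Big[\Big(1+\frac2B\Big)\Big(1-\frac\pi4\Big)-\frac12\Big]\ \ge\ h_c,\tag{12}
$$

because $\frac{17}7(1-\frac\pi4)>0.52$.

At $\sigma=1$ we have $y=(1-p)/2\le\frac12$ and $y^2\ge p/B$. Hence $p\le0.35$ and $0.325\le r_0\varphi_0\le\frac12$. It follows that $u_0g(u_0)\ge\frac67\cdot0.325>h_c$. Thus $u_-<u_0$, and $ug>h_c$ on $[u_0,u_+]$. By (9), the part $u\ge u_0$ of the orbit contributes positively to $I$.

#### 3. The orbit is steeper than the comparison curve

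**Lemma 6.** *On the upper arc, $d\mu/du\ge d\varphi/du$ for $u_-<u<u_0$.*

*Proof.* Put

$$
e=h_+-g>0,\qquad m=b-(u+\varepsilon)g=\frac{\varepsilon+Kg}r,\qquad \xi=\frac{u^2g}{\varepsilon+Kg}.
$$

By (11), $g$ is increasing. Hence $m\in(0,b)$ is decreasing, and

$$
\xi'\ge\frac{2\xi}u=\frac{2(1-u)g}m\ge\frac{2(1-u)g}b .
$$

Equation (7) reads $ng'=m(1-\xi)/(u(1-u))$, so $\xi<1$.

Since $Q=mr\psi'+wh_++K\psi'e$, we obtain

$$
\frac{d\mu}{du}=\frac Q{rne}=Zg'+\frac{K\psi'}{rn},\qquad e'=(Z-1)g'-\frac{(u+\varepsilon)\psi'}n,
$$

where

$$
Z=\frac{(1-u)^2\,W}{1-\xi},\qquad W=\frac{1+Au}{(1-u)e}+\frac wm\Big(1+\frac ge\Big).
$$

By (11), it suffices to prove $Z\ge1/B$.

We have $Z\to\infty$ as $u\downarrow u_-$. Wherever $Z\le1$, the function $e$ decreases, so both $W$ and $Z/(1-u)^2$ increase. If $Z(u)<1$, going back to the last point where $Z=1$ gives

$$
Z(u)\ge(1-u)^2>\tfrac{36}{49}>\tfrac57 .
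$$

This settles the case $b\ge\frac75$.

If $b<\frac75$, then $(1-u)^2g>\frac57\cdot3.4>b$. Wherever $Z\le1$ we then have

$$
(\log Z)'\ge-\frac2{1-u}+\xi'>0 .
$$

So $Z$ never falls to $1$, and $Z>1>1/B$. ∎

#### 4. The contribution of the herder wall

On the part $u\le u_0$ of the orbit, the variable $j=\mu-\psi(u_0)$ increases from $j_0=h_-(u_0)$ to $j_1=h_+(u_0)$, and $h\ge j$. By (8), $j_0>\log7$. By (11), $d:=j_1-\varphi_0\ge0$.

Integrating Lemma 6 up to $u_0$ gives $j-d\le\varphi(r)$ on the upper arc. The same holds on the lower arc, where $j$ is smaller at equal $u$. Define $R(j)=0$ for $0\le j<d$, and let $R(j)\in[\varepsilon_1,r_0]$ solve $\varphi(R)=j-d$ for $d\le j\le j_1$. Then $R$ is nondecreasing, and $r\ge R(j)$ along this part of the orbit.

By (12) and the bound $r_0\varphi_0\le\frac12$,

$$
\int_0^{j_1}jR\,dj=\varphi_0\int_0^1y\,d\sigma+d\int_0^1\frac y\sigma\,d\sigma\ge h_cj_1,\qquad \int_0^{j_1}R\,dj\le\frac12 .
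$$

At the point $u=u_-$ we have $j_0\le j\le g(u_-)$ and $R(j)\le r_-$. Hence (10) gives

$$
\int_0^{j_0}jR\,dj\le\tfrac12j_0^2r_-\le\tfrac{31}{60}h_cj_0 .
$$

Finally, $(h-h_c/u)\,ds=[(h-h_c)r-h_c]\,dj$, and $j\ge j_0>h_c$. Therefore

$$
\int_{\{u\le u_0\}}\Big(h-\frac{h_c}u\Big)ds\ \ge\int_{j_0}^{j_1}\big[(j-h_c)R-h_c\big]dj\ \ge\ h_c\Big(\frac{29}{60}j_0-\frac12\Big)>0 .
$$

Thus $I>0$, which proves Theorem 1(i). ∎

### D. Construction of the patterns: proofs of Theorems 1(ii) and 3

The orbit is a relaxation oscillation in the classical sense [13]. Its amplitude diverges in the limit we need, so we estimate it directly.

#### 1. One turn in the phase plane

Fix $1<b_1<b_2$. For large $M$, take

$$
b\in[b_1,b_2],\qquad K=\frac{b^2}{4M^2},\qquad 0<T_0\le e^{-M/3},\qquad\mu_0\in[M/2,2M].
$$

Set $\varepsilon=kK/a$, $A=aT_0$ and $w=\varepsilon v_2T_0$, as in (5). All estimates below are uniform in these parameters as $M\to\infty$, and $C$ denotes a large constant.

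**Lemma 7.** *For large $M$, the solution of (6) starting at $(u,\mu)=(1,\mu_0)$ enters $u>1$, crosses into $u<1$ at a time $S_1$, and returns to $u=1$ at a time $S$ with $\mu=\mu_1$. All crossings are transversal, $h$ stays positive, and:*

*(a) $\mu_1=M+o(M)$, $S=\mu_0+o(M)$ and $\int_0^Sh\,ds=h_cbM+o(M)$;*

*(b) $S-S_1=O(1)$ and $\int_0^{S_1}h\,ds=o(M)$;*

*(c) with $\nu=\max(0,\mu_0+\log T_0)$ and $\Theta=T_0\int_0^Su\,ds$, we have $\nu^2/C-C\le\Theta\le C(1+\nu^2)$, and the times $s\ge C(1+\nu)$ contribute at most $C$ to $\Theta$.*

*Proof.* On $h=0$, Eq. (6) gives $\varepsilon\dot h=b$, so $h$ stays positive. Since $w/\psi'\le\varepsilon v_2/a$,

$$
Q\le C\varepsilon(1+h)\psi'.\tag{13}
$$

*Step 1: the flock.* If $u\ge1$ and $uh\ge2b$, then $N\ge uh/3$. By (13),

$$
\dot u>0,\qquad \dot h=\dot\mu-\psi'N/Q\le-1/(C\varepsilon).\tag{14}
$$

Hence $uh$ first falls to $2b$ at a time $s_1=O(\varepsilon M)=o(1)$. At that time $\mu=\mu_0-o(1)$ and $h\le2b$, so $u(s_1)\to\infty$. By (14), $h\le2b$ from then on while $u\ge1$.

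Fix $\eta\in(0,\frac1{10})$. Again by (14), $h\le\eta$ from $s_1$ until $u$ first falls to $2b/\eta$. During this stage $-1\le\dot\mu\le-1+\eta$, and at its end $\mu=O_\eta(1)$.

Let $u_1=(1+b_1)/2$. While $u\ge u_1$, we have $\mu>0$ and $\dot\mu\le-1/C$. So $u$ first falls to $u_1$ after a further time $O_\eta(1)$, say at $S_2$. Since $\eta$ is arbitrary,

$$
S_2=\mu_0+o(M),\qquad\int_0^{S_2}h\,ds=o(M).
$$

On $[1,u_1]$, the function $F=g+\psi$ is $C^1$-close to $b/u+\log u$, so $F'\le-1/C$. The gap $D=F(u)-\mu=g-h$ is nonnegative at $S_2$ and satisfies

$$
\dot u=-nD/Q,\qquad \dot D=F'\dot u+1-1/u .
$$

Thus $u$ decreases and $D\ge(u_1-u)/C+\int_{S_2}^s(1-1/u)$. After at most one unit of time, either $u$ has reached $1$ or $D\ge1/C$. In the latter case $\dot u\le-1/(C\varepsilon)$. Hence $S_1=S_2+O(1)$, and $h_0:=h(S_1)\le b-1/C$.

*Step 2: depletion.* Put $z=u/\sqrt K$. For $u\le1$,

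$$
u\,(h_0+\log(1/u))\le\max(1,h_0)\le b-1/C .
$$

As long as $z\ge\eta$ and $\mu-\mu(S_1)$ stays below a small fixed constant, it follows that $h=O(\log M)$ and $N\le-1/C$. By (13),

$$
\Big|\frac{ds}{du}\Big|\le\frac{C\varepsilon\log M}u,\qquad\Big|\frac{d\mu}{du}\Big|\le\frac{C\varepsilon\log M}{u^2}.
$$

Both bounds have integral $o(1)$ over $[\eta\sqrt K,1]$. So $z$ falls to $\eta$ in time $o(1)$, with $\mu=O(1)$.

*Step 3: the wall.* We have $N>0$ whenever $u\le\varepsilon/(b+\varepsilon)$. Therefore $z\ge1/(CM)$ and $h=\mu+O(\log M)$ as long as $u<1$. Use $\sigma=\mu/M$ as the independent variable. For $z\le5$ and $\sigma\le2$,

$$
zN=\tfrac b2P+o(1),\qquad P=\sigma(1+z^2)-2z,\qquad zQ\le C .
$$

Hence

$$
\frac{d\log z}{d\sigma}=\frac{MN}{(1-u)Q}=\Lambda\,(P+o(1)),\qquad\Lambda\ge M/C.\tag{15}
$$

The smaller root of $P$ is $\zeta(\sigma)=(1-\sqrt{1-\sigma^2})/\sigma$, which increases from $0$ to $1$ on $[0,1]$. Define $\sigma_\eta\in(1-\eta,1)$ by $\zeta(\sigma_\eta)=1-2\eta$. We claim that $|z-\zeta|\le2\eta$ up to $\sigma=\sigma_\eta$.

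On the increasing curve $z=\zeta+2\eta$, the function $P$ is negative and bounded away from zero. The orbit starts below this curve and so cannot cross it.

In the region $z\le\zeta-\eta$, the function $P$ is positive and bounded away from zero. Suppose $z<\zeta-2\eta$ at some point. Going backwards, $z$ decreases, so the orbit has been in this region for a $\sigma$-interval of fixed length. By (15), $z$ has then grown by a factor exponential in $M$. This is impossible because $1/(CM)\le z\le1$, and the claim follows.

For $\sigma\ge1+\eta$ we have $P\ge\eta$. The same growth estimate shows that $z$ first reaches $5$ at some $\sigma\in[\sigma_\eta,1+2\eta]$. During this whole step $ds=(\frac b2+o(1))z\,d\sigma$. It therefore lasts a time $O(1)$, and

$$
\frac1M\int h\,ds=\frac b2\int_0^1\big(1-\sqrt{1-\sigma^2}\big)d\sigma+O(\eta)+o(1)=h_cb+O(\eta)+o(1).
$$

*Step 4: return.* From $z=5$ to $u=1$ we have $h\ge0.9M-o(1)$, so $uh\ge2b$ and $N\ge uh/2$. By (13),

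$$
0<\frac{ds}{du}\le\frac{C\varepsilon}{u^2},\qquad0\le\frac{d\mu}{du}\le\frac{C\varepsilon}{u^3}.
$$

This step lasts a time $O(1/M)$ and changes $\mu$ by $O(1)$. Since $\eta$ is arbitrary, (a) and (b) follow.

*Step 5: the target mass.* Let $\mathcal T$ be the inverse of $T\mapsto\log T+aT$. Then $\mathcal T(X)\le e^X$, and $\mathcal T(X)$ is comparable to $1+X$ for $X\ge0$. By the definition of $\mu$,

$$
T_0u=\mathcal T(\mu+\log T_0-h).
$$

On $[s_1,S_2]$ we have $0<h\le2b$, and $\mu$ decreases from $\mu_0-o(1)$ to $O(1)$ at a rate between $1/C$ and $1$. The interval $[0,s_1]$ contributes $o(1+\nu)$ to $\Theta$, and $[S_2,S]$ contributes $O(T_0)$. Integrating in $\mu$ gives (c). ∎

#### 2. Matching the length and the two masses

Suppose $k\bar H>h_c$, and choose $1<b_1<k\bar H/h_c<b_2$. Put $\ell=\log L$. We take as independent variables

$$
\frac{\mu_0}M\in\Big[\frac34,\frac43\Big],\qquad\frac{cL}M\in\Big[\frac12,2\Big],\qquad b\in[b_1,b_2],\qquad M\in\Big[\frac\ell2,2\ell\Big].
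$$

Set $T_0=c/(\varepsilon v_1)$, as (5) requires. Then $\log T_0=-\ell+O(\log\ell)$, so Lemma 7 applies for large $L$. By transversality, the following functions are continuous on this box:

$$
E_1=\frac{\mu_0-\mu_1}M,\qquad E_2=\frac{cL-S}M,\qquad E_3=\frac{\mu_0}{\mu_1S}\int_0^Sh\,ds-k\bar H,\qquad E_4=\frac\Theta S-\bar T .
$$

By Lemma 7(a),

$$
E_1=\frac{\mu_0}M-1+o(1),\qquad E_2=\frac{cL}M-\frac{\mu_0}M+o(1),\qquad E_3=h_cb-k\bar H+o(1).
$$

At $M=\ell/2$ we have $\nu=0$, so $\Theta/S\to0$ by Lemma 7(c). At $M=2\ell$ we have $\nu\ge\ell/3$, so $\Theta/S\to\infty$.

Each $E_i$ is thus negative on the lower face of the $i$-th variable and positive on the upper face. By the Poincaré–Miranda theorem [14], continuous functions on a box with this sign pattern have a common zero. At such a zero the orbit is closed, its period is $S=cL$, and the densities $T=T_0u$ and $H=h/k$ have the prescribed means. This proves Theorem 1(ii).

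At this zero $\Theta=\bar TS$ is comparable to $M$, so $\nu$ is comparable to $\sqrt M$ by Lemma 7(c). Since $\nu=\mu_0-\ell+O(\log\ell)$, we get $S=(1+o(1))\ell$, and hence $c=(1+o(1))\ell/L$. Also $T_0\to0$, which gives the statement on the mean target velocity.

By Lemma 7(c), all but a fraction $O(1/\ell)$ of the targets lie in $0\le s\le C\sqrt\ell$. By Lemma 7(b) and periodicity, all but a fraction $o(1)$ of the herders lie in $-C\le s\le0$. The coordinate $s$ increases in the direction of motion, and one unit of $s$ has length $1/c$. This proves Theorem 3. ∎

### E. Linear stability: proof of Proposition 2

Let $D_T=1+a\bar T$ and $D_H=1+a\bar H$, and take $v_1>0$. Perturbations proportional to $e^{iqx+\lambda t}$, with $q\neq0$, satisfy the dispersion relation studied numerically in [1]:

$$
(\lambda+q^2D_T)(\lambda+q^2D_H+iqv_1\bar T)+q^2k\bar T\bar H(q^2v_2-iqv_1)=0 .
$$

For large $|q|$ both roots have negative real part, since the diffusion matrix has positive trace and determinant. A root $\lambda=icq$ with real $c$ requires

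$$
c=v_1\bar T\,\frac{k\bar H-D_T}{D_T+D_H},\qquad c\,(c+v_1\bar T)=q^2(D_TD_H+kv_2\bar T\bar H).
$$

The first relation gives $c+v_1\bar T>0$. The second then forces $c>0$, that is, $k\bar H>D_T$. By continuity in $q$, all modes decay when $k\bar H\le D_T$.

If $k\bar H>D_T$, the root $\lambda=(k\bar H-D_T)q^2+O(q^3)$ is unstable for small $q$. ∎

### F. Steady containment: proof of Theorem 4

In a steady state both currents are constant. Dividing the target current by $T$ and averaging shows that it vanishes, so $\log T+aT+kH$ equals a constant $\mu_*$. Thus $T$ is a smooth decreasing function of $H$, and

$$
\Big(\frac1H+a+\frac{kv_2T}{1+aT}\Big)\partial_xH=v_1T-\frac JH
$$

for a constant $J$. The function $H(-x)$ solves the same equation with $-J$ in place of $J$. The two solutions agree at both $x=0$ and $x=L/2$, so strict comparison forces $J=0$. Hence $H$ is even and nondecreasing on $[0,L/2]$.

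Jensen's inequality gives $\mu_*\le\log\bar T+a\bar T+k\bar H$, so $T\le C$. Evaluating at a point where $T\ge\bar T$ gives $\mu_*\ge\log\bar T$, so $T\ge e^{-kH}/C$. On $(0,L/2)$ it follows that

$$
v_1\le C\,(1+1/H)\,e^{kH}\,\partial_xH .
$$

Integrating, we find that the set where $1/L\le H\le(\log L)/(2k)$ has measure at most $2\ell_0+C\sqrt L$. The set where $H>(\log L)/(2k)$ has measure at most $2k\bar HL/\log L$.

Everywhere else $H<1/L$, and so $T=\mathcal T(\mu_*)+O(1/L)$, with $\mathcal T$ as in Sec. IV D. Since $T$ and $\mathcal T(\mu_*)$ are bounded, the mean of $|T-\mathcal T(\mu_*)|$ is $O(1/\log L)$. The mean of $|T-\bar T|$ is at most twice as large. ∎
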